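# The Price of a Switch in Online Subspace Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized subspace trackers of Crammer predict with positive semidefinite matrices that satisfy $\mathrm{Tr}\,P\le k$ or $\mathrm{Tr}\,P^2\le k$. We ask how much reconstruction error such a tracker must pay each time the underlying $k$-dimensional subspace switches. Over $m$ rounds, the known methods pay at least order $\ln m$ per switch. We show that the true price is doubly logarithmic. It is asymptotically $\log_2\ln m$ under the first constraint and $\log_4\ln m$ under the second. With $s$ switches in dimension $d\ge 2k$, and $m/s\ge\max\{d,3\}$, the minimax regret is $\Theta\big(s[k\ln(d/k)+\ln\ln(m/s)]\big)$.

## 1 Introduction and Problem Setting

A subspace tracker needs a long memory to average out noise and a short memory to follow a change. Crammer [1] studied this task without statistical assumptions. He relaxed idempotent projections to positive semidefinite (PSD) matrices, and bounded either the $\ell_1$ or the $\ell_2$ norm of their eigenvalues. His bound for non-stationary data concerns the distance to the clean points. For the reconstruction error, which his updates minimize, it gives only a constant multiple of the competitor's loss. We ask what a switch costs when that multiple must be one, and whether the choice of regularization matters.

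The problem is as follows. Fix integers $1\le k\le d/2$ and $L\in\{1,2\}$. On round $i$ the learner picks a matrix $P_i$ from
$$\mathcal P_L=\{P\in\mathbb R^{d\times d}: P\succeq0,\ \mathrm{Tr}\,P^L\le k\}.$$
It then receives $x_i$ with $\|x_i\|\le1$ and suffers the loss $\ell(P_i,x_i)=\|x_i-P_ix_i\|^2$. A competitor is a sequence $Q_1,\dots,Q_m$ of rank-$k$ orthogonal projections that changes at most $s\ge1$ times. Let $\mathcal R_L(m,s)$ be the minimax value of the regret $\sum_i[\ell(P_i,x_i)-\ell(Q_i,x_i)]$.

We prove that for fixed $d$ and $k$,
$$\mathcal R_L(m,s)=(1+o(1))\,s\log_{2L}\ln(m/s)\qquad\text{as } m/s\to\infty. \tag{1}$$
We also prove that for $m/s\ge\max\{d,3\}$, with absolute constants,
$$\mathcal R_L(m,s)=\Theta\big(s\,[\,k\ln(d/k)+\ln\ln(m/s)\,]\big). \tag{2}$$
Thus $\ell_2$ regularization asymptotically halves the price of a switch.

Here is the reason for the double logarithm. Raising the zero eigenvalues of a projection to $\alpha$ saves an $\alpha$ fraction of its loss. It uses about $\alpha^L$ of the eigenvalue budget, and so costs only about $\alpha^{2L}$ on a clean point. A tracker that has saved an amount $y$ can therefore afford $\alpha\approx y^{1/2L}$, and one more unit of loss turns $y$ into $y^{1/2L}$. Starting from $y=1/m$, about $\log_{2L}\ln m$ units of loss produce enough savings to pay for discarding the past.

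Earlier regret bounds come from two lines of work. In online PCA [2] the learner plays a random idempotent projection. The regret is then $\Omega(\sqrt{km})$ even without switches [3], and the bounds for changing subspaces are of square-root order too [4]. The second line applies to $\mathcal P_L$ because the loss is exp-concave. The adaptive Newton method of [5] pays $O(d^2\ln m)$ per switch, and fixed share [6] over a net of subspaces pays $O(kd\ln m)$. These are the best published guarantees we know for long sequences. For general mixable losses the logarithm of time cannot be removed [7]. Eq. (2) improves exponentially on their dependence on both $m$ and $d$.

We borrow several tools. We use exponential weights [8], a regularizer that mixes entropy with a logarithmic barrier as in [9], and the gradient tracker of [1]. Using the curvature of a loss to create a surplus that is spent elsewhere is the theme of [10]. Our forgetting step resembles covariance resetting [11].

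**Notation:** The letter $Q$ denotes a rank-$k$ orthogonal projection, and $\Delta(Q,Q')^2=k-\mathrm{Tr}\,QQ'=\frac12\|Q-Q'\|_F^2$. For a PSD matrix $C$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, we let $\Pi(C)$ project onto $k$ leading eigenvectors and put $g(C)=\lambda_k-\lambda_{k+1}$. Computing in the eigenbasis of $C$ gives
$$\mathrm{Tr}\,\Pi(C)C-\mathrm{Tr}\,QC\ \ge\ g(C)\,\Delta(Q,\Pi(C))^2. \tag{3}$$
For $w\in[0,1]$ we write $\bar w=1-w$ and $h(w)=-w\ln w-\bar w\ln\bar w$.

## 2 Potential Based Predictor

We begin with a rule that maps a PSD matrix $C$, the *state*, to a prediction. The state is the covariance of the points that are still remembered. For $0<\rho\le1/5$ define
$$\Psi_\rho(w)=16\Big[\ln\frac{1+\rho}{\bar w+\rho}-h(w)\Big],\qquad F_\rho(t)=\max_{0\le w\le1}\,[wt-\Psi_\rho(w)].$$
The derivative $f_\rho=F_\rho'$ is the inverse of
$$\Psi_\rho'(w)=16\Big[\ln\frac{w}{\bar w}+\frac1{\bar w+\rho}\Big],$$
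so it is a smooth increasing map of $\mathbb R$ onto $(0,1)$. Put $\phi(\rho)=12800\min\{d\sqrt\rho,\,d^2\rho\}$ and define the potential
$$\Phi(C)=\min_{\mu\in\mathbb R,\ 0<\rho\le1/5}\ \big[k\mu+\mathrm{Tr}\,F_\rho(C-\mu I)+k\Psi_\rho(1)+\phi(\rho)\big]. \tag{4}$$

The minimum is attained. For each $\rho$ the best $\mu$ solves $\mathrm{Tr}\,f_\rho(C-\mu I)=k$, and the resulting value is continuous in $\rho$. This value tends to infinity as $\rho\to0$, because $\Psi_\rho(1)\to\infty$, while $F_\rho(t)\ge tk/d-\Psi_\rho(k/d)$ and $\Psi_\rho(k/d)$ stays bounded.

Fix a minimizer and let $w_j=f_\rho(\lambda_j-\mu)$, so that $\sum_jw_j=k$. The prediction $P(C)$ has the eigenvectors of $C$ and the eigenvalues
$$p_j=w_j+\rho\bar w_j-\tfrac1{10}w_j\sqrt{\bar w_j}\ \in[0,1].$$

We also define the *charge* for a point, and the *debt* of a state to a competitor:
$$c(C,x)=\|x\|^2-\Phi(C+xx^\top)+\Phi(C),\qquad U(C,Q)=\Phi(C)-\mathrm{Tr}\,QC.$$
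Since $\ell(Q,x)=\|x\|^2-x^\top Qx$, they satisfy
$$c(C,x)-\ell(Q,x)=U(C,Q)-U(C+xx^\top,Q). \tag{5}$$

### 2.1 Analysis

We first bound the change in the potential caused by one point.

**Lemma 1.** *Let $Z$ be symmetric, $\|x\|\le1$ and $W=f_\rho(Z)$. Then*
$$\mathrm{Tr}\,F_\rho(Z+xx^\top)-\mathrm{Tr}\,F_\rho(Z)\le x^\top\big[W+\tfrac12(W+\rho I)(I-W)\big]x.$$

*Proof.* Let $\chi(w)=(w+\rho)\bar w$. Let $\kappa$ be the divided difference of $f_\rho$ between two points at which it takes the values $w'\le w$. Then $1/\kappa$ is a divided difference of $\Psi_\rho'$. The logarithmic mean is at most the arithmetic mean, so
$$16\kappa\le\min\Big\{\frac{w+w'}2,\ \frac{\bar w+\bar w'}2,\ (\bar w+\rho)(\bar w'+\rho)\Big\}.$$
If $w\le\frac12$, the first entry is at most $\chi(w)+\chi(w')$. If $w'\ge\frac12$, the same holds for the second entry. Otherwise $\chi(w)\ge\bar w/2$ and $\chi(w')\ge\rho/2$, so the third entry is at most $4(\chi(w)+\chi(w'))$. In all cases
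$$\kappa\le\tfrac14(\chi(w)+\chi(w')).$$
Since $\chi'\le1$, the divided differences of $\chi\circ f_\rho$ obey the same bound.

Set $W_t=f_\rho(Z+txx^\top)$, $u(t)=x^\top W_tx$ and $v(t)=x^\top\chi(W_t)x$. By the Daleckii–Krein formula [12], $u'(t)=\sum_{a,b}\kappa_{ab}\xi_a^2\xi_b^2$. Here $\xi$ is $x$ written in an eigenbasis of $Z+txx^\top$, and $\kappa_{ab}$ is the divided difference of $f_\rho$ at eigenvalues $a$ and $b$. The analogous formula holds for $v$. Hence $u'\le v/2$ and $v'\le v/2$.

It follows that $v(t)\le2v(0)$ and $u(t)\le u(0)+tv(0)$ on $[0,1]$. The left side of the lemma equals $\int_0^1u(t)\,dt$. ∎

Next we show that the prediction is feasible, and that the charge covers its loss with something to spare.

**Lemma 2.** *The matrix $P=P(C)$ has trace at most $k$, and for $\|x\|\le1$,*
$$\ell(P,x)+\tfrac1{10}\|(P-P^2)x\|^2\le c(C,x)\le1.$$

*Proof.* The upper bound holds because $\Phi$ is monotone. For the lower bound, use the minimizer for $C$ to bound $\Phi(C+xx^\top)$. By Lemma 1 it suffices to show, for each eigenvalue, that
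$$(1-p)^2\big(1+\tfrac{p^2}{10}\big)\le\bar w\big(1-\tfrac{w+\rho}2\big)=\bar w\big[(1-\tfrac\rho2)\bar w+\tfrac{1-\rho}2w\big].$$
From $1-p=(1-\rho)\bar w+\frac1{10}w\sqrt{\bar w}$ we get
$$(1-p)^2\le\bar w[(1-\rho)\bar w+0.3w]\le\bar w.$$
Also $p^2\le w+\rho\bar w$. The left side is therefore at most $\bar w[(1-0.9\rho)\bar w+0.4w]$, which suffices because $\rho\le1/5$.

For the trace, let $\sigma=\sum_jw_j\sqrt{\bar w_j}$. It is enough to prove $\sigma\ge10\rho d$.

We first claim that $\sum_jw_j\bar w_j\le8\sigma^2$. The sum is at most $\sigma$, so we may assume $\sigma<\frac12$. Then
$$\sum_{w_j<1/2}w_j\le\sqrt2\,\sigma<1,\qquad\sum_{w_j\ge1/2}\bar w_j\le4\sigma^2<1.$$
These two sums differ by an integer, so they are equal, and the claim follows.

At the minimizer, the left derivative in $\rho$ of the bracket in Eq. (4) is nonpositive. We have
$$\partial_\rho\Psi_\rho(w)=-\frac{16w}{(1+\rho)(\bar w+\rho)},\qquad\partial_\rho F_\rho=-(\partial_\rho\Psi_\rho)\circ f_\rho.$$
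Using $k=\sum_jw_j$ we obtain
$$\phi'_-(\rho)\le\frac{16}{\rho(1+\rho)}\sum_j\frac{w_j\bar w_j}{\bar w_j+\rho}\le\min\Big\{\frac{8\sigma}{\rho^{3/2}},\ \frac{128\sigma^2}{\rho^2}\Big\}.$$
The left side is either $6400\,d/\sqrt\rho$ or $12800\,d^2$. Both cases give $\sigma\ge10\rho d$. ∎

Finally, the potential is always close to the sum of the top $k$ eigenvalues. It is much closer at a large multiple of a projection.

**Lemma 3.** *There are absolute constants $c_0,c_1$ such that, with $R=c_0k\ln(d/k)$ and $\Gamma=c_1d^6$,*
$$0\le U(C,\Pi(C))\le R\quad\text{for all }C\succeq0,\qquad U(zQ,Q)\le\Gamma/z\quad\text{for all }z>0.$$

*Proof.* Nonnegativity follows from $F_\rho(t)\ge\max\{0,\,t-\Psi_\rho(1)\}$.

For the bound $R$, take $\rho=(k/d)^2/2$ and its best $\mu$. The first two terms of Eq. (4) then equal
$$\sum_j[w_j\lambda_j-\Psi_\rho(w_j)]\le\sum_{j\le k}\lambda_j+16\,d\,h(k/d).$$
Each of $d\,h(k/d)$, $k\Psi_\rho(1)$ and $\phi(\rho)$ is $O(k\ln(d/k))$.

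For $z<320$ the last assertion follows from the bound $R$. For $z\ge320$ take $\mu=z/2$ and $\rho=64/z$. Then $-\Psi_\rho(w)\le16h(w)$ and $\Psi_\rho(1)-\Psi_\rho(w)\le16h(w)+\bar wz/4$. Since $\max_w[h(w)-tw]\le e^{-t}$, both $F_\rho(-z/2)$ and $F_\rho(z/2)-z/2+\Psi_\rho(1)$ are at most $16e^{-z/64}$. Hence
$$\Phi(zQ)-kz\le16d\,e^{-z/64}+\phi(64/z)=O(d^2/z).\qquad∎$$

We enlarge the constants so that $1\le R\le\Gamma$ and $c_1\ge2624$. By Lemma 3 and Eq. (3), all debts are nonnegative. So by Eq. (5), the current debt to $Q$ bounds all future regret against $Q$. The difficulty is that after a switch, the debt to the new subspace may be of order $m$.

## 3 Forgetting Algorithm

To reduce the debt we keep the leading subspace of the state and lower the confidence in it. For a level $z>0$ define
$$\mathrm{Forget}(C,z)=\begin{cases}0&z\le1,\\ z\,\Pi(C)&1<z\le g(C),\\ C&\text{otherwise.}\end{cases}$$
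For a rank-$k$ projection $\Pi$ we have
$$U(z\Pi,Q)=z\Delta(Q,\Pi)^2+U(z\Pi,\Pi). \tag{6}$$
Together with Eq. (3) and Lemma 3 this gives, for every $Q$,
$$U(\mathrm{Forget}(C,z),Q)\le U(C,Q)+\Gamma/z. \tag{7}$$

The algorithm earns the amount $\Gamma/z$ by raising its small eigenvalues. It must take the mass from directions that the data rarely visit. To find them it runs the gradient tracker of [1] with trace bound $k-1$. We call that tracker's matrix $G$.

Time is divided by charge. A *block* ends when its total charge reaches $\delta$, and an *epoch* consists of $n$ blocks. Each block begins with a *capital* $y$, earned in the previous block. At the end of an epoch the algorithm forgets with probability $\pi$, and it averages over these choices with exponential weights. For $\pi=1$ it keeps a single state. The algorithm is deterministic and is given in Fig. 1.

---

**Parameters:** $N\ge3$; $0<\delta\le1/3$; an integer $n\ge1$; $0<\pi\le1$.

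**Initialize:** $q$ is the point mass at the state $0$; $G=0$; $y=1/N$; $T=1$.

**Loop:** For $i=1,2,\dots$

1. Set $\bar P=\mathbb E_{C\sim q}P(C)$, and
$$\alpha_i=\Big(\frac{\delta\min\{1,yT\}^{1+\delta}}{2\Gamma T^2}\Big)^{1/(2L)},\qquad\tau=8d^3\alpha_i^L.$$
2. Predict $P_i=\bar P+\alpha_i(I-\bar P)-\tau\bar P(I-G)\bar P$, and receive $x_i$.
3. Set $c_i=-16\ln\mathbb E_q\,e^{-c(C,x_i)/16}$ and $a_i=\|(I-G)\bar Px_i\|^2$. Add $a_i$ to $T$.
4. Multiply the weight of each state $C$ by $e^{(c_i-c(C,x_i))/16}$, and replace $C$ by $C+x_ix_i^\top$.
5. Let $r_i=x_i-Gx_i$. Replace $G$ by the Frobenius projection of $G+\frac12(r_ix_i^\top+x_ir_i^\top)$ onto $\{G':0\preceq G'\preceq I,\ \mathrm{Tr}\,G'\le k-1\}$.
6. If the charges $c_j$ of the current block sum to at least $\delta$, end the block. Set $y=\frac1N+\frac12\sum_{j\in\text{block}}\alpha_jc_j$ and $T=1$.
7. If this ends an epoch, let $Y$ be the sum of the capitals with which its $n$ blocks began, and set $z=\pi\Gamma/Y$. Split each state $C$ into $\mathrm{Forget}(C,z)$ and $C$, with fractions $\pi$ and $1-\pi$ of its weight.

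**Fig. 1.** The forgetting tracker

---

### 3.1 Analysis

The choice of $\Gamma$ ensures $\alpha_i\le1/(2d)$ and $\tau\le1$. Also $a_i,c_i\in[0,1]$. Hence every block has charge at most $1+\delta$, and every capital is at most $1$.

**Lemma 4.** *On every round $P_i\in\mathcal P_L$, $\ell(\bar P,x_i)\le c_i$, and*
$$\ell(P_i,x_i)\le(1-\alpha_i)c_i+\Gamma\alpha_i^{2L}a_i.$$

*Proof.* We drop the index from $x_i$, $\alpha_i$ and $a_i$. Let $P'=\bar P+\alpha(I-\bar P)$ and $D=\bar P(I-G)\bar P$. Since $0\preceq D\preceq\bar P$, the matrix $P_i=P'-\tau D$ is PSD.

By convexity $\mathrm{Tr}\,P'^L\le\mathrm{Tr}\,\bar P+\alpha^Ld$. The difference $\mathrm{Tr}\,P'^L-\mathrm{Tr}\,P_i^L$ equals $\tau\mathrm{Tr}\,D$ for $L=1$ and $\tau\mathrm{Tr}\,D(P'+P_i)$ for $L=2$. In both cases it is at least
$$\tau\mathrm{Tr}\,D\bar P=\tau\mathrm{Tr}\,\bar P^3(I-G)\ge\tau\sum_{j\ge k}\lambda_j(\bar P)^3.$$
If $\mathrm{Tr}\,\bar P\le k-\frac12$, feasibility follows from $\alpha^Ld\le\frac12$. Otherwise $\sum_{j\ge k}\lambda_j(\bar P)\ge\frac12$. The last display is then at least $\tau/(8d^2)=\alpha^Ld$, and feasibility follows again.

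Now let
$$v=\mathbb E_q\|(P(C)-\bar P)x\|^2,\qquad u_C=\tfrac1{10}\|(P(C)-P(C)^2)x\|^2,\qquad u=\mathbb E_qu_C.$$
Consider $X=\ell(P(C),x)-\ell(\bar P,x)+u_C$. Its mean is $v+u$. The two losses differ by at most $2\|(P(C)-\bar P)x\|$, so $\mathbb EX^2\le8(v+u)$. Using $e^{-t}\le1-t+t^2$ for $|t|\le1$, we get $\mathbb Ee^{-X/16}\le e^{-(v+u)/32}$. By Lemma 2,
$$c_i\ge\ell(\bar P,x)+\tfrac12(v+u).$$
Moreover,
$$\bar P-\bar P^2=\mathbb E_q[P(C)-P(C)^2]+\mathbb E_q(P(C)-\bar P)^2,$$
so $\|(\bar P-\bar P^2)x\|^2\le20u+2v$. Therefore
$$c_i\ge\ell(\bar P,x)+\tfrac1{40}\|(\bar P-\bar P^2)x\|^2.$$

Finally, $x-P_ix=(1-\alpha)(I-\bar P)x+\tau Dx$. Expanding the square gives
$$\ell(P_i,x)\le(1-\alpha)\big[\ell(\bar P,x)+2\tau\sqrt a\,\|(\bar P-\bar P^2)x\|\big]+\tau^2a\le(1-\alpha)c_i+41\tau^2a,$$
and $41\tau^2\le\Gamma\alpha^{2L}$. ∎

Define the debt of the mixture by $\bar U(Q)=-16\ln\mathbb E_q\,e^{-U(C,Q)/16}\ge0$. For an interval of rounds $\mathcal I$, let $Y(\mathcal I)$ be the sum of the values $Y$ of the epochs that end in $\mathcal I$. The next lemma says that the savings pay for all the forgetting.

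**Lemma 5.** *For every interval $\mathcal I$ and every $Q$, with $\bar U(Q)$ taken at the start of $\mathcal I$,*
$$\sum_{i\in\mathcal I}\ell(P_i,x_i)\le\sum_{i\in\mathcal I}c_i-Y(\mathcal I)+n+4+\frac{2|\mathcal I|}N, \tag{8}$$
$$\sum_{i\in\mathcal I}[c_i-\ell(Q,x_i)]\le\bar U(Q)+Y(\mathcal I). \tag{9}$$

*Proof.* Consider a block with capital $y$. The value $\alpha_i$ is a decreasing function of $T$. The value of $T$ used on round $i$ is at least the sum of the block's $a_j$ over $j\le i$. Hence
$$\sum_{i\in\text{block}}\Gamma\alpha_i^{2L}a_i\le\frac\delta2\int_0^\infty\frac{\min\{1,yT\}^{1+\delta}}{T^2}\,dT=\frac{1+\delta}2\,y\le y.$$

Let $V$ be the total capital of the blocks that meet $\mathcal I$. Then $Y(\mathcal I)\le V+n$. From the third of these blocks on, the preceding block lies inside $\mathcal I$. Therefore
$$2V\le4+2|\mathcal I|/N+\sum_{i\in\mathcal I}\alpha_ic_i.$$
Summing Lemma 4 now gives Eq. (8).

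By Eq. (5), step 4 decreases $\bar U(Q)$ by exactly $c_i-\ell(Q,x_i)$. By Eq. (7) and the inequality $1-\pi+\pi e^{-t}\ge e^{-\pi t}$, step 7 increases it by at most $\pi\Gamma/z=Y$. Telescoping gives Eq. (9). ∎

We turn to the growth of the capital. Put $\beta=(1+\delta)/(2L)\le2/3$ and $M=\lceil1/\delta\rceil+1$. From now on we assume
$$\beta^{\,n/\delta}\ln N\le1. \tag{10}$$
The *covariance* of an epoch is the sum of $x_ix_i^\top$ over its rounds.

**Lemma 6.** *Suppose that $M$ consecutive epochs all have covariance $S$ with $\lambda_k(S)\le\lambda$. Then the level used at the end of the last one satisfies*
$$z\le\zeta\,(1+\lambda/n),\qquad\text{where }\ \zeta=K'_\delta\,d^{43}\pi/n$$
*and $K'_\delta$ depends only on $\delta$.*

*Proof.* We first bound the sum of the $a_i$ over one epoch. Let $G^*$ project onto the $k-1$ leading eigenvectors of its covariance, and let $r_i^*=x_i-G^*x_i$. Projection onto a convex set is nonexpansive, so step 5 decreases $\|G-G^*\|_F^2$ by at least
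$$\|r_i\|^2-2r_i^\top r_i^*\ge\tfrac12\|r_i\|^2-2\|r_i^*\|^2.$$
Since $\|G-G^*\|_F^2\le2k$, we get $\sum\|r_i\|^2\le4k+4d\lambda$. By Lemma 4, $a_i\le2\|r_i\|^2+2c_i$.

Let $A_j$ be the final value of $T$ in block $j$, and let $A=8d(1+\lambda/n)$. In each of the epochs,
$$\sum_jA_j\le n+8k+8d\lambda+2(1+\delta)n\le nA.$$

Let $y_j$ be the capital of block $j$. Each block has charge at least $\delta$, so
$$y_{j+1}\ge\frac{\min\{1,y_jA_j\}^\beta}{KA_j},\qquad K=\frac2\delta\sqrt{\frac{2\Gamma}\delta}.$$
The right side decreases in $A_j$, so we may replace $A_j$ by $t_jA$, where $t_j=\max\{1,A_j/A\}$. With $\nu_j=\max\{0,-\ln(y_jA)\}$ this yields
$$\nu_{j+1}\le\beta\nu_j+\ln K+\ln t_j. \tag{11}$$

Here $t_j\le n$, and the numbers $\ln t_j$ sum to at most $n$ in each epoch. In the first block $\nu_j\le\ln N$. By Eq. (10), the last epoch therefore begins with $\nu_j\le1+3\ln(Kn)$. Summing Eq. (11) over that epoch gives
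$$\sum_j\nu_j\le3\,[1+3\ln(Kn)+n\ln K+n]\le n(15+12\ln K).$$
By Jensen's inequality $Y\ge ne^{-15}K^{-12}/A$. Substituting in $z=\pi\Gamma/Y$ proves the lemma, since $K=O_\delta(d^3)$. ∎

The lemma leaves two possibilities. If $\lambda$ is small, the algorithm can afford a full restart. If $\lambda$ is large, it can afford only partial forgetting. But then the data determine the subspace accurately, and partial forgetting is enough.

**Lemma 7.** *There is a constant $K''_\delta\ge1$ for which the following holds. Let $n/\pi\ge K''_\delta d^{44}$ and $B=(1+\delta)(M+1)n$. Suppose that $Q$ has total loss at most $B$ on $M$ consecutive epochs. Then, right after step 7 in one of these epochs,*
$$\bar U(Q)\le n+2R+16\ln(2/\pi).$$

*Proof.* Let $\theta=2^{-M}/(30M)$. Since $R=O(d)$, we can choose $K''_\delta$ so that
$$\zeta\le(\theta/2)^M/(400MR).$$
Number the epochs $1,\dots,M$ and let $z_1,\dots,z_M$ be their levels. If some $z_t\le1$, a fraction $\pi$ of the weight moves to the state $0$. Its debt is at most $R$, and we are done. So assume that all $z_t>1$.

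*Choice of the epoch.* Let $\lambda$ be the largest value of $\lambda_k(S)$ among the $M$ covariances, attained in epoch $t_0$. Lemma 6 and $z_M>1$ give $\lambda>n/(2\zeta)$ and $z_M\le2\zeta\lambda\le\theta^M\lambda$. Hence there is a first $t\ge t_0$ with $z_t\le\theta^{t-t_0+1}\lambda$.

Put $\gamma_0=\theta^{t-t_0}\lambda$ and $\gamma^*=2^{-M}\gamma_0$. Then
$$z_{t_0},\dots,z_{t-1}>\gamma_0,\qquad z_t\le\frac{\gamma^*}{30M},\qquad\gamma^*\ge200MRn. \tag{12}$$

*The states stay near $Q$.* Call a state $C$ *$(\gamma,b)$-focused* if
$$U(C,Q')\ge\gamma\,\Delta(Q',Q)^2-b\quad\text{for all }Q'.$$
By Lemma 3, such a state satisfies
$$\gamma\,\Delta(\Pi(C),Q)^2\le b+R. \tag{13}$$

Take a state just before step 7 of epoch $t$, and follow its ancestors from the start of epoch $t_0$. Let $c$ be the sum of the charges $c(C,x_i)$ along this path.

The covariance $S$ of epoch $t_0$ satisfies $S\succeq\lambda\Pi(S)$. So every $Q'$ loses at least $\lambda\Delta(Q',\Pi(S))^2$ in that epoch. Since $Q$ loses at most $B$, the triangle inequality shows that $Q'$ loses at least $\frac\lambda2\Delta(Q',Q)^2-B$. By Eq. (5), the ancestor just before step 7 of epoch $t_0$ is $(\gamma_0/2,b)$-focused, where $b$ is $B$ plus its charge so far.

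By Eq. (5) again, each later point preserves $\gamma$ and adds its charge to $b$. Suppose that an intermediate forgetting step replaces $C$ by $z\Pi(C)$. Then $z\ge\gamma$ by Eq. (12), and Eqs. (6) and (13) give
$$U(z\Pi(C),Q')\ge\gamma\Delta(Q',\Pi(C))^2\ge\tfrac\gamma2\Delta(Q',Q)^2-(b+R).$$
There are at most $M-1$ such steps. Our state is therefore $(\gamma^*,b)$-focused with $b+R=B+c+MR$.

By step 4, the paths with $c>B+16$ have total weight at most $e^{-1}$, because the $c_i$ in these epochs sum to at most $B$. So at least half of the weight lies on states with
$$b+R\le b^*:=2B+16+MR\le22Mn+MR.$$

*Forgetting clears their debt.* Let $C$ be such a state. Obtain $Q'$ from $\Pi(C)$ by exchanging eigenvectors $k$ and $k+1$. Then $\Delta(Q',\Pi(C))=1$ and $U(C,Q')\le R+g(C)$. Applying the focusing inequality to both $Q'$ and $\Pi(C)$ gives
$$\gamma^*\le4b^*+2g(C).$$
By Eq. (12), $g(C)\ge\gamma^*/4\ge z_t$. Thus $\mathrm{Forget}(C,z_t)=z_t\Pi(C)$. By Eqs. (6) and (13), its debt to $Q$ is at most
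$$z_tb^*/\gamma^*+R\le n+2R.$$
States of this kind receive total weight at least $\pi/2$, which proves the lemma. ∎

We can now state the upper bound. It holds on all intervals at once.

**Theorem 1.** *Let $0<\epsilon<1$, $N\ge3$ and $H=\log_{2L}\ln N$. The parameters $\delta,n,\pi$ can be chosen so that for every input sequence, every interval $\mathcal I$ and every $Q$,*
$$\sum_{i\in\mathcal I}[\ell(P_i,x_i)-\ell(Q,x_i)]\le(1+\epsilon)H+K_\epsilon\,k\ln\frac dk+\frac{2|\mathcal I|}N,$$
*where $K_\epsilon$ depends only on $\epsilon$. If $\mathcal I$ starts at round 1, then $(1+\epsilon)H$ can be replaced by $\epsilon H$. With $\pi=1$, the same statements hold with $d^{44}$ in place of $k\ln(d/k)$.*

*Proof.* Assume Eq. (10) and the condition on $n/\pi$ in Lemma 7. We claim that
$$\sum_{i\in\mathcal I}[c_i-\ell(Q,x_i)]\le B+n+2R+16\ln(2/\pi)+Y(\mathcal I). \tag{14}$$

Delete from $\mathcal I$ the longest prefix on which this sum is nonpositive. It suffices to prove the claim for what remains. On each prefix of the remainder, the loss of $Q$ is at most the charge.

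If the remainder contains fewer than $M$ complete epochs, its charge is at most $B$ and the claim holds. Otherwise, up to the end of its $M$th complete epoch, both the charge and the loss of $Q$ are at most $B$. Apply Lemma 7 to those $M$ epochs. The rounds up to the moment it provides contribute at most $B$, and Eq. (9) bounds the later rounds. This proves Eq. (14).

Adding Eq. (8), the regret on $\mathcal I$ is at most
$$(1+\delta)(M+3)n+2R+16\ln(2/\pi)+4+2|\mathcal I|/N.$$
If $\mathcal I$ starts at round 1, then $\bar U(Q)\le R$, and Lemma 5 alone gives the bound $R+n+4+2|\mathcal I|/N$.

Let $J=\ln\ln N/\ln(1/\beta)=(1+O(\delta))H$. Choose $n=\lceil\delta J\rceil$ and $\pi=1/(K''_\delta d^{44})$. Both assumptions hold, and
$$(M+3)n\le(1+5\delta)J+O_\delta(1),\qquad\ln(2/\pi)=O_\delta(\ln d)=O_\delta(k\ln(d/k)).$$
It remains to take $\delta$ to be a small multiple of $\epsilon$. For $\pi=1$, use $n=\lceil\delta J+K''_\delta d^{44}\rceil$ instead. ∎

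Set $N=m/s$ and sum over the at most $s+1$ segments of the competitor. This gives the upper bounds in Eqs. (1) and (2). If $s$ is unknown, the choice $N=m$ serves all $s$ at once, with $\ln m$ in place of $\ln(m/s)$.

## 4 Lower Bounds

Both the loss and the set $\mathcal P_L$ are convex. A randomized learner therefore does no better than its mean, and we may assume that the learner is deterministic. Sequences shorter than $m$ are padded with zeros.

The first adversary offers bursts that look like a switch. If the learner reacts quickly, the burst turns out to be noise. If it reacts slowly, the switch is real.

**Theorem 2.** *If $N=m/s\ge3$, then*
$$\mathcal R_L(m,s)\ge s\,\big[\log_{2L}\ln N-\log_{2L}(4\ln(5k))-2\big].$$

*Proof.* Let
$$J=\Big\lfloor\log_{2L}\frac{\ln N}{4\ln(5k)}\Big\rfloor.$$
We may assume $J\ge1$. We describe a phase that has at most $N$ rounds, uses at most one switch, and has regret at least $J-1$. The theorem follows by playing $s$ phases.

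The competitor spans all of the coordinate vectors $e_1,\dots,e_{k+1}$ except one, $e_o$. Let $P$ be the current prediction and $p=P_{oo}$. We have $\ell(P,e_j)\ge(1-P_{jj})^2$ and $\sum_jP_{jj}^L\le k$. Hence $\ell(P,e_o)\ge1-2p$. Also, some $e_j$ in the competitor's subspace has $P_{jj}^L\le1-p^L/k$, and so
$$\ell(P,e_j)\ge\big(p^L/(2k)\big)^2.$$

A burst starts with a counter $y=N^{-1/2}$. On each round the adversary acts as follows.

- If $(p^L/(2k))^2\ge y$, it plays $e_j$ and the burst *fails*.
- Otherwise it plays $e_o$ and adds $2p$ to $y$.

The burst *succeeds* once $e_o$ has been played $J$ times.

In a failed burst the competitor stays fixed. The learner gains at most $y-N^{-1/2}$ on it during the rounds with $e_o$, and loses at least $y$ on the last round. So the burst has regret at least $N^{-1/2}$.

While $y\le1$, an update raises $y$ to at most $5k\,y^{1/(2L)}$. By induction, after $t\le J$ updates,
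$$y\le(5k)^2N^{-(2L)^{-t}/2}\le1.$$
The learner therefore loses at least $J-1$ in a successful burst. The competitor switches at the start of that burst to omit a different coordinate, and loses nothing in it.

The phase ends at the first success, or after $\lfloor N/J\rfloor$ failures. In the second case the regret is at least $\sqrt N/J-1$. This is at least $J-1$, because $\ln N\ge6\cdot2^J$. ∎

The second adversary makes the learner find a new subspace in every segment.

**Theorem 3.** *If $m/s\ge d$, then $\mathcal R_L(m,s)=\Omega(sk\ln(d/k))$.*

*Proof.* It suffices to force regret $\Omega(k\ln(d/k))$ against one $Q$ within $d$ rounds. Capping eigenvalues at one does not increase the loss, so assume $P\preceq I$ and $\mathrm{Tr}\,P^2\le k$.

Some diagonal entry of $P$ is always at most $1/\sqrt2$. Playing such a coordinate on each of $k$ rounds forces regret $k/12$. This settles the case where $D=\lfloor d/k\rfloor$ is bounded.

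For large $D$, take $k$ orthogonal subspaces of dimension $D$. In subspace $b$ we maintain a unit vector $u_b$ and a number $\lambda_b\ge1$, such that the covariance of the points played dominates $\sum_b\lambda_bu_bu_b^\top$. We start by playing each $u_b$ once, with $\lambda_b=1$.

Then, for $k\lfloor D^{2/3}\rfloor$ rounds, we draw $b$ uniformly, and a uniform unit vector $v\perp u_b$ in subspace $b$. We play
$$x=\sqrt{\sigma_b}\,u_b+\sqrt{1-\sigma_b}\,v,\qquad\sigma_b=\frac12-\frac1{4\lambda_b}\ge\frac14.$$
The top eigenvalue of $\lambda_bu_bu_b^\top+xx^\top$ is $\lambda_b+\frac12$. We replace $(\lambda_b,u_b)$ by this eigenpair.

Call $1-\ell$ the gain. The final projection $Q=\sum_bu_bu_b^\top$ has total gain at least $\sum_b\lambda_b$. This is $k$, plus $\frac12$ for each random round.

The learner gains at most $k$ on the first $k$ rounds. On a random round, let $a=\mathbb E\,u_b^\top Pu_b$ and $p=\mathbb E\,v^\top Pv$, given the past. The constraint implies $a^2+(D-1)p^2\le1$, so $1-a\ge(D-1)p^2/2$. The learner's expected gain is thus at most
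$$\mathbb E\sigma_b-\tfrac14(1-a)^2+2p\ \le\ \mathbb E\sigma_b+2p-\tfrac1{16}(D-1)^2p^4\ \le\ \mathbb E\sigma_b+3(D-1)^{-2/3}.$$
After $t$ random rounds the mean of the $\lambda_b$ is $1+t/(2k)$. By convexity,
$$\mathbb E\sigma_b\le\frac12-\frac1{4(1+t/(2k))}.$$
Summing over $t$, the expected regret is at least
$$\frac k2\ln\big(1+\tfrac12\lfloor D^{2/3}\rfloor\big)-5k.\qquad∎$$

Theorems 1 and 2 prove Eq. (1). The term subtracted in Theorem 2 is $O(k\ln(d/k))$ per switch, so Theorem 3 completes the proof of Eq. (2).

To summarize, relaxing idempotency makes the price of a switch doubly logarithmic, and the regularization norm sets the base of the outer logarithm. Our results concern rates, and the lower-order constants are large. The version with $\pi=1$ attains Eq. (1) while storing only the matrices $C$ and $G$ and a few scalars. The version that attains Eq. (2) doubles its number of states in each epoch. We do not know whether the optimal dependence on the dimension can be obtained with polynomial memory. The corresponding question for slowly drifting subspaces is also left open.
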